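# How Many Classes Does an Untrained Network Use? Guessing Bias as a Gaussian Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained classifier spreads its inputs unevenly over the classes. With two classes, this initial guessing bias (IGB) is determined by the correlation coefficient $c$ of mean-field (MF) theory. We ask how many classes are used when $K$ are available. For every architecture with a Gaussian readout, every width and every data distribution, we prove that the entropy of the class fractions equals the mutual information $I$ of a Gaussian channel, up to an error $O(\sqrt{1+I})$ that cannot be improved. The channel transmits the last hidden layer at signal-to-noise ratio $2\log K$. For wide networks on a $d$-dimensional sphere, we reduce $I$ to a one-dimensional minimization over the MF correlation function, uniformly in the activation, the depth, $d$ and $K$. High-dimensional data occupy $K^{1-c+o(1)}$ classes. On low-dimensional data, the count is set by the size of the gradients.

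## 1 Introduction

MF theory describes a wide random network through two quantities: the correlation $c$ between the signals of different inputs, and the factor $\chi$ by which a layer multiplies squared gradients (Poole et al., 2016; Schoenholz et al., 2017; Hayou et al., 2019). The theory of IGB describes the fractions of the data that the same network assigns to each class (Francazi et al., 2024). Bassi et al. (2026) joined the two through the identity $c=\gamma/(1+\gamma)$, where $\gamma$ is the order parameter of IGB.

Their formula for the class fractions concerns two classes and mutually orthogonal inputs. Output layers often have a very large number $K$ of classes, and data often have low intrinsic dimension. This raises a question with no binary counterpart: *how many of the $K$ classes does an untrained network use?*

The available results do not answer it. Francazi et al. (2024) treat several classes approximately, by comparing one class with its leading competitor. Two inputs with correlation $c$ share a label with probability $K^{-(1-c)/(1+c)+o(1)}$ (Khot et al., 2007), but we will see that this gives the wrong exponent for the count. For a linear network, the classes used are the vertices of a Gaussian polytope, whose number is classical (Rényi & Sulanke, 1963; Raynaud, 1970).

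The idea of comparing a random codebook with a noisy channel comes from source coding. Kontoyiannis & Zamir (2006) obtained the limiting entropy-coded rate of a mismatched random codebook for memoryless sources. Kipnis & Reeves (2021) compared the error of a random spherical code with Gaussian noise. Li & El Gamal (2018) constructed, for a given source and channel, a random partition whose entropy is close to the mutual information. Here the partition is imposed by the argmax and the source is an arbitrary hidden representation. We also need a statement about a single network, with no block length tending to infinity.

**Main contributions**

- We prove an **equivalence between guessing bias and mutual information**. It is non-asymptotic, holds for any hidden layers and any data, and has an error of optimal order (Thm. 3.1).
- We show that **small gradients limit the number of classes in use**, without any MF assumption (Prop. 3.2).
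- We derive an **explicit formula for wide networks**, valid in every joint limit of depth, input dimension and number of classes (Thm. 4.1). At a given depth and input dimension, a width polylogarithmic in $K$ suffices (Prop. 4.2).
- We obtain the **many-class phase diagram** of Tanh and ReLU networks (Prop. 5.1).

**Consequences** Two descriptions that are accurate for binary tasks do not carry over.

- In the *neutral* phase $0<\gamma<1$, almost all the data fall in a vanishing proportion of the classes as $K\to\infty$.
- *Deep prejudice*, $\gamma\to\infty$, leaves a diverging number of classes in use as long as $\gamma\ll\log K$.

## 2 Background

### 2.1 Setup

Inputs $x$ are drawn from a distribution $\nu$. The logit of class $k\in\{1,\dots,K\}$, $K\ge2$, is $\langle w_k,\Psi(x)\rangle$, where the $w_k$ are independent standard Gaussian vectors. The vector $\Psi(x)\ne0$ is the rescaled last hidden layer, with a constant coordinate appended for the output bias. Unless stated otherwise, the hidden layers are fixed and arbitrary. To include infinite width, we allow $\Psi$ to take values in a separable Hilbert space.

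The predicted class $\hat y(x)$ is the index of the largest logit. It depends on $\Psi$ only through $\Phi=\Psi/\|\Psi\|$. The normalized logits $g_k(x)=\langle w_k,\Phi(x)\rangle$ are independent Gaussian processes with covariance
$$c(x,x')=\langle\Phi(x),\Phi(x')\rangle .$$

### 2.2 Order and chaos: the correlation function

Consider a multi-layer perceptron (MLP) of depth $L$, with activation $\phi$, weight variance $\sigma_w^2/\text{fan-in}$ and bias variance $\sigma_b^2$. We index the inputs by the unit sphere $S^d\subset\mathbb R^{d+1}$, and scale them so that the first-layer variance is the fixed point $q_*>0$ of the MF variance map. At infinite width, $c(x,x')=\mathcal C(x\cdot x')$, where
$$\mathcal C(r)=f^{\circ(L-1)}(1-b+br),\qquad b=1-\sigma_b^2/q_* ,$$
and $f$ is the one-layer correlation map. Both $f$ and $\mathcal C$ are power series with non-negative coefficients that sum to one (Daniely et al., 2016). We write
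$$c=\mathcal C(0),\qquad \chi=f'(1),\qquad \Lambda=\mathcal C'(1)=b\chi^{L-1}.$$
Thus $\Lambda$ is the mean squared derivative of a normalized logit along a unit tangent vector. The ordered phase, the edge of chaos (EOC) and the chaotic phase correspond to $\chi<1$, $\chi=1$ and $\chi>1$.

Our examples are Tanh with $\sigma_b>0$, and ReLU with either $\sigma_w^2<2$, $\sigma_b>0$ or $(\sigma_w^2,\sigma_b^2)=(2,0)$.

### 2.3 Guessing bias: the class fractions

The class fractions are $G_k=\nu\{x:\hat y(x)=k\}$. For $K=2$ and orthogonal inputs, their law depends only on $\gamma=c/(1-c)$, and $\gamma=1$ separates neutrality from prejudice (Bassi et al., 2026).

**Definition 2.1 (Class entropy).** For $x\sim\nu$ independent of the weights, let
$$S=-\log G_{\hat y(x)},\qquad H=-\sum_kG_k\log G_k .$$

The variable $S$ measures the size of the class that receives a random input, and $H$ is its average over the data. We regard $e^H\in[1,K]$ as the number of classes in use. The most favoured class receives a fraction at least $e^{-H}$.

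## 3 Connecting guessing bias to a Gaussian channel

Let $\beta=\sqrt{2\log K}$, and suppose that we observe
$$T=\beta\,\Phi(x)+w,$$
where $w$ is standard Gaussian noise. Let $D(x)$ be the Kullback–Leibler divergence of the law of $T$ given $x$ from the unconditional law of $T$. Its average $I=\int D\,d\nu$ is the mutual information between $x$ and $T$.

**Theorem 3.1 (Equivalence between class entropy and information).** *There is an absolute constant $C$ such that, for all $\nu$, $\Phi$ and $K$,*
$$\mathbb E|H-I|\;\le\;\mathbb E|S-D(x)|\;\le\;C\sqrt{1+I}.$$
*The order of the error is optimal: there are examples with $I\to\infty$ and $\mathbb EH-I\ge\sqrt I/2$.*

The proof is in App. B. The expectation is over the readout and the input, so when $I$ is large the theorem describes a typical individual network. It applies to any argmax over a Gaussian layer, such as a token head or a top-1 router.

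The theorem turns bounds on information into bounds on bias. The first bound below is elementary. The second is an instance of the inequality of Efroimovich (1979).

**Proposition 3.2 (Correlation and gradient bounds).**

*(i) If $\bar c=\iint c(x,x')\,d\nu\,d\nu$, then $I\le(1-\bar c)\log K$.*

*(ii) Let $x\sim\mathcal N(0,\mathrm{Id}_d)$, and let $\Phi$ be finite-dimensional and weakly differentiable, with $\bar\Lambda=\mathbb E\|\nabla_xg_1(x)\|^2<\infty$. Then*
$$I\le\frac d2\log\Big(1+\frac{2\bar\Lambda\log K}{d}\Big).$$

In (ii), $x$ may be a latent variable that generates the data. Fix $d$ and $\theta>0$. By Thm. 3.1, any network with $\mathbb EH\ge\theta\log K$ must have $\bar\Lambda\ge K^{2\theta/d-o(1)}$. Using a power of $K$ classes therefore requires exploding input gradients, whatever the hidden layers are.

## 4 The number of classes in wide networks

Let $\nu$ be uniform on $S^d$, $d\ge1$. Let $c(x,x')=\mathcal C(x\cdot x')$ for an arbitrary series $\mathcal C(r)=\sum_{j\ge0}\omega_jr^j$ with $\omega_j\ge0$ and $\sum_j\omega_j=1$. Define
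$$\mathcal E=\min_{0\le r<1}\Big\{\big(1-\mathcal C(r)\big)\log K+d\,J(r)\Big\},\qquad J(r)=-\frac{r+\log(1-r)}2 . \tag{1}$$

**Theorem 4.1 (Class entropy from the correlation function).** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $\mathcal C$, $d$ and $K$,*
$$\mathbb E|H-\mathcal E|\;\le\;\mathbb E|S-\mathcal E|\;\le\;\epsilon\,\mathcal E+C_\epsilon . \tag{2}$$

The proof is in App. C. The constant does not depend on $\mathcal C$, so the depth and the activation may vary freely with $d$ and $K$.

**Counting classes** Suppose that $\mathcal E\to\infty$. By (2) and Markov's inequality, with probability tending to one, all but a vanishing fraction of the data lie in classes of size $e^{-(1+o(1))\mathcal E}$. Hence, for each fixed $\theta\in(0,1)$, the least number of classes that hold a fraction $\theta$ of the data is $e^{(1+o(1))\mathcal E}$.

**The two order parameters** Put
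$$A=(1-c)\log K=\frac{\log K}{1+\gamma},\qquad B=\frac d2\log\Big(1+\frac{2\Lambda\log K}d\Big).$$
Convexity gives $(1-c)(1-r)\le1-\mathcal C(r)\le\Lambda(1-r)$ on $[0,1]$. Differentiation gives
$$\min_{0\le r<1}\{a(1-r)+J(r)\}=\tfrac12\log(1+2a),\qquad a\ge0. \tag{3}$$
Together with the choice $r=0$ in (1), these yield
$$\frac d2\log\Big(1+\frac{2A}d\Big)\le\mathcal E\le\min\{A,B\}. \tag{4}$$
In particular, $\mathcal E\to\infty$ if and only if $A\to\infty$.

When $d\gg A\gg1$, we have $\mathcal E\sim A$, and the network uses $K^{(1-c)(1+o(1))}$ classes. On high-dimensional data, therefore, **the MF correlation is the fraction of the label entropy lost at initialization.** The binary threshold $\gamma=1$ corresponds to $K^{1/2+o(1)}$ classes, and the exponent has no singularity there.

The width need not be large compared with $K$ (proof in App. D).

**Proposition 4.2 (Finite width).** *For the Tanh and ReLU MLPs of Sec. 2.2 with hidden width $n$, inequality (2) holds, with the expectation taken over all weights, provided that*
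$$\frac n{\log n}\ge C\,d\,L^5\max(1,\chi)^{2L}\log^2K .$$
*Here $C$ depends only on $\phi$, $\sigma_w$ and $\sigma_b$.*

## 5 Phase diagrams with many classes

At large depth, only the two bounds in (4) matter (proof in App. D).

**Proposition 5.1 (Large depth).** *Fix one of the Tanh or ReLU initializations of Sec. 2.2.*

*(i) At the EOC and in the chaotic phase, $\mathcal E/\min\{A,B\}\to1$ as $L\to\infty$, uniformly in $K$ and $d$.*

*(ii) In the ordered phase, $\max\{B/C,\;B-Cd\}\le\mathcal E\le B$ for all $L$, $K$ and $d$.*

Table 1 combines this with the known decay of $1-c$ (Hayou et al., 2019). There, $\kappa=f''(1)/2$, and $c_*<1$ is the chaotic fixed point of $f$.

**Table 1: Many-class behaviour at large depth.**

| Phase | $A$ | $\Lambda$ | Depth beyond which $\mathbb EH=O(1)$ |
|---|---|---|---|
| Ordered | $\asymp\chi^L\log K$ | $b\chi^{L-1}$ | $\log\log K/\log(1/\chi)$ |
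| EOC, ReLU | $\sim9\pi^2\log K/(2L^2)$ | $1$ | $\asymp\sqrt{\log K}$ |
| EOC, Tanh | $\sim\log K/(\kappa L)$ | $b$ | $\asymp\log K$ |
| Chaotic, Tanh | $\sim(1-c_*)\log K$ | $b\chi^{L-1}$ | none |

In the next two paragraphs, $d$ is fixed and $K\to\infty$.

**Edge of chaos** To leading order, the entropy stays at $\frac d2\log\log K$ until $\gamma$ reaches $2\log K/(d\log\log K)$. Over this range $\gamma$ diverges while the leading-order entropy does not change. At larger depth, $\mathcal E\sim\log K/\gamma$.

**Chaotic phase** The bound $B$ grows by about $\frac d2\log\chi$ per layer. The entropy follows it, and reaches $(1-c_*)\log K$ only at depth
$$L\sim\frac{2(1-c_*)\log K}{d\log\chi}.$$
The correlation $c$ converges on a depth scale that does not depend on $K$. Thus two networks with almost the same $\gamma$ can use very different numbers of classes.

## 6 Conclusions and outlook

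With many classes, guessing bias is measured by the information that the last hidden layer carries through Gaussian noise. Both MF order parameters enter the answer. The correlation controls the count on high-dimensional data, and the gradient scale controls it on low-dimensional data.

Our estimates concern the logarithm of the count, and we have not optimized the constants. They are informative when the entropy is large, and give no numerical prediction for ten classes. We leave open the exact share of the most favoured class, readouts with non-Gaussian weights, and the evolution of $H$ during training.

# Supplementary Materials

## A Notation and known results

The letter $C$ denotes a constant that may change between occurrences. We write $\varphi$ and $F$ for the standard Gaussian density and distribution function, and $\bar F=1-F$.

We identify the channel output with the process
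$$T(x')=\beta c(x,x')+g(x'),\qquad g(x')=\langle w,\Phi(x')\rangle .$$
The posterior law of the input is proportional to $e^{\beta T(x')}\nu(dx')$. For a set $\Omega$ of inputs, let
$$Z(\Omega)=\int_\Omega e^{\beta(T(x')-T(x))}\,\nu(dx'),\qquad R(\Omega)=\nu\{x'\in\Omega:T(x')\ge T(x)\}.$$
We omit $\Omega$ when it is the whole space. Then $R(\Omega)\le Z(\Omega)$ and $D(x)=-\mathbb E[\log Z\mid x]\ge0$.

**(K1) Information and estimation.** Let $U$ be a bounded vector-valued function of $x$. We observe $\sqrt s\,U+w$, possibly with side information independent of $w$. Let $\Sigma$ be the posterior covariance of $U$. The information about $x$ has derivative $\frac12\mathbb E\operatorname{tr}\Sigma$ in $s$, and this derivative is non-increasing (Guo et al., 2005; Zakai, 2005, in infinite dimension). In particular, the observation adds at most $\frac s2\mathbb E\|U-u\|^2$ to the information, for any $u$ determined by the side information. In finite dimension, $\partial_s\mathbb E\operatorname{tr}\Sigma=-\mathbb E\operatorname{tr}\Sigma^2$ (Payaró & Palomar, 2009).

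**(K2) Replica-symmetric bound.** Let $\xi$ be a polynomial with non-negative coefficients. Let $h$ be a centred Gaussian process on $S^{d-1}$ with covariance $d\,\xi(\sigma\cdot\sigma')$. For every $z\in[0,1)$,
$$\limsup_{d\to\infty}\frac1d\,\mathbb E\log\int e^{h(\sigma)}d\sigma\le\frac12\Big[\xi(1)-\xi(z)+\frac z{1-z}+\log(1-z)\Big],$$
where $d\sigma$ is the uniform probability measure. This is the Crisanti–Sommers formula evaluated at a point mass (Talagrand, 2006; Chen, 2013).

**(K3) Spherical caps.** On $S^d$,
$$\nu\{x':|x\cdot x'|\ge m\}\le(1-m^2)^{d/2},\qquad 0\le m\le1.$$
Indeed, $1-(x\cdot x')^2$ has law $\mathrm{Beta}(d/2,1/2)$, which stochastically dominates $\mathrm{Beta}(d/2,1)$. For $0<u\le1$, the volumetric covering bound partitions $S^d$ into at most $(C/u)^{d/2}$ cells, within each of which $x\cdot x'\ge1-u$.

## B The equivalence between class entropy and information

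*Proof of Prop. 3.2.* Part (i) is (K1) with $u=\int\Phi\,d\nu$, since $\|u\|^2=\bar c$.

For (ii), the gradient of the log posterior density at the true input is $-x+\beta\nabla\Phi(x)^\top w$. Its mean squared norm is $d+\beta^2\bar\Lambda$. Stam's inequality states that a density on $\mathbb R^d$ with Fisher information $\mathcal J$ has differential entropy at least $\frac d2\log(2\pi ed/\mathcal J)$. By Jensen's inequality, the mean posterior entropy is thus at least $\frac d2\log\frac{2\pi ed}{d+\beta^2\bar\Lambda}$. Subtracting this from the prior entropy $\frac d2\log(2\pi e)$ gives the claim. ∎

To prove Thm. 3.1, we trap the size of the winning class between quantities of the form $R$ and $Z$. We first show that both are close to $e^{-D(x)}$ on the logarithmic scale. The second bound below is of the type used for one-to-one codes (Alon & Orlitsky, 1994).

**Lemma B.1.** *For any $\beta>0$,*
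$$\mathbb E\big(\log Z+D(x)\big)^2\le2I,\qquad \mathbb E[-\log R]\le I+\log(I+2)+2 .$$
*Consequently, $\mathbb E|\log R+D(x)|\le C\sqrt{1+I}$.*

*Proof.* The gradient of $\log Z$ in $w$ is $\beta(\mathbb E[\Phi\mid T]-\Phi(x))$. Apply the Gaussian Poincaré inequality at fixed $x$, and then average over $x$. This bounds the first expectation by $\beta^2\mathbb E\operatorname{tr}\Sigma$, which is at most $2I$ by the monotonicity in (K1).

Next fix $T$, and regard $R$ as a function of the point $x$. It satisfies $\nu\{R\le u\}\le u$, so $\int R^{-\theta}d\nu\le1/(1-\theta)$ for $0<\theta<1$. Apply the Donsker–Varadhan inequality to the posterior and average over $T$:
$$\theta\,\mathbb E[-\log R]\le I+\log\frac1{1-\theta}.$$
The choice $1-\theta=1/(I+2)$ gives the second bound.

Finally, $\log Z-\log R$ is non-negative and has mean at most $\log(I+2)+2$. ∎

**Lemma B.2.** *Let $v_k=\int F(g_k(x'))^{K-1}\nu(dx')$ and $v=v_{\hat y(x)}$. Then $\mathbb E|S+\log v|\le2$.*

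*Proof.* We have $v_1=\mathbb E[G_1\mid g_1]$, so $K\,\mathbb Ev_1=1$. Let $\Delta=\log(G_{\hat y(x)}/v)=-(S+\log v)$ and $M=\max_kg_k(x)$. The log-sum inequality gives
$$G_1\log\frac{G_1}{v_1}\le-(K-1)\int_{\{\hat y=1\}}\log F(g_1(x'))\,\nu(dx').$$
The variable $F(M)^K$ is uniform on $[0,1]$. By symmetry between the classes,
$$\mathbb E\Delta=K\,\mathbb E\Big[G_1\log\frac{G_1}{v_1}\Big]\le-(K-1)\,\mathbb E\log F(M)<1. \tag{5}$$
Moreover, $G_1\log(v_1/G_1)\le v_1/e$, so the negative part of $\Delta$ has mean at most $1/e$. Hence $\mathbb E|\Delta|\le1+2/e$. ∎

**Lemma B.3.** *Let $M$ be the maximum of $K$ independent standard Gaussians, and define $a$ by $\bar F(a)=1/K$. For $K$ larger than an absolute constant:*

1. *$F(y)^{K-1}\le Ce^{\beta(y-a)}$ for all real $y$;*
2. *$\beta\,\mathbb E(M-a)_+\le2$;*
3. *$\mathbb P(M<\beta-1)\le1/\log K$;*
4. *$\mathbb E[1/\bar F(M-\beta)]\le C$.*

*Proof.* For large $K$ we have $\beta/2\le a\le\beta$. We use the hazard rate bounds $y\le\varphi(y)/\bar F(y)\le1+y$ for $y\ge0$.

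1. The case $y\ge a$ is trivial. For $y=a-t\in[0,a]$, integrating the hazard rate gives $K\bar F(y)\ge e^{at/2}\ge e^{\beta t/4}$. Thus $F(y)^{K-1}\le\exp(-\frac12e^{\beta t/4})\le Ce^{-\beta t}$. For $y<0$, we have $F(y)^{K-1}\le2^{1-K}e^{-y^2/2}\le2^{1-K}K^3e^{\beta(y-a)}$.
2. For $t\ge0$, $\mathbb P(M>a+t)\le K\bar F(a+t)\le e^{-at}$.
3. The probability is at most $e^{-K\bar F(\beta-1)}$, and $K\bar F(\beta-1)\ge e^\beta/(C\beta)$.
4. The event $M\le\beta$ contributes at most $2$. The density of $M$ at $\beta+t$ is at most $K\varphi(\beta+t)=\varphi(t)e^{-\beta t}$. The rest is therefore at most $\int_0^\infty(1+t)e^{-\beta t}dt$. ∎

*Proof of Thm. 3.1.* The first inequality is Jensen's. The variables $S$ and $D$ are non-negative with means at most $\log K$, so we may assume that $K$ is large.

**Coupling.** Given $x$, write $g_k=g_k(x)\,c(x,\cdot)+g_k^\perp$. The processes $g_k^\perp$ are independent of the values $g_j(x)$, which select the winner. Hence
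$$g_{\hat y(x)}=M\,c(x,\cdot)+g^\perp,$$
where $M$ is independent of $(x,g^\perp)$, and $g^\perp$ has the law of $g_1^\perp$ given $x$. We realize the channel output as
$$T=(\beta+\zeta)\,c(x,\cdot)+g^\perp,$$
with $\zeta$ an independent standard Gaussian.

For real $m$, define $Z_m$ and $R_m$ like $Z$ and $R$, with $m\,c(x,\cdot)+g^\perp$ in place of $T$. The increment of this process from $x$ to $x'$ is $g^\perp(x')-m(1-c(x,x'))$. Thus $Z_m$ and $R_m$ are non-increasing in $m$, and $Z=Z_{\beta+\zeta}$, $R=R_{\beta+\zeta}$. Monotonicity of $F$ and Lemma B.3(1) give
$$F(M)^{K-1}R_M\le v\le Ce^{\beta(M-a)}Z_M. \tag{6}$$

**Upper deviation.** On the event $\{\beta+\zeta\ge m\}$, which is independent of $(x,g^\perp)$, we have $R_m\ge R$. By Lemma B.1,
$$\bar F(m-\beta)\;\mathbb E\big(-\log R_m-D(x)\big)_+\le C\sqrt{1+I}.$$
Divide by $\bar F(m-\beta)$ and integrate over the law of $M$, using Lemma B.3(4). With the left side of (6), the last inequality in (5) and Lemma B.2, this gives $\mathbb E(S-D(x))_+\le C\sqrt{1+I}$.

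**Lower deviation.** On $\{\zeta\le-1\}$ we have $Z_{\beta-1}\le Z$. Therefore
$$F(-1)\;\mathbb E\big(D(x)+\log Z_{\beta-1}\big)_+\le\sqrt{2I}.$$
On $\{M\ge\beta-1\}$, the right side of (6) gives
$$(D(x)-S)_+\le|S+\log v|+C+\beta(M-a)_++\big(D(x)+\log Z_{\beta-1}\big)_+ ,$$
and the right side has mean at most $C\sqrt{1+I}$. On $\{M<\beta-1\}$ we use $(D-S)_+\le D$. Since $M$ is independent of $x$, this event contributes at most $I/\log K\le1$. The bound of the theorem follows.

**Optimality.** Let $\nu$ be uniform on $K$ inputs with orthonormal features. Their labels are independent and uniform, so $\mathbb E\sum_kG_k^2\le2/K$. By Jensen's inequality, $\mathbb EH\ge\log(K/2)$. On the other hand, with independent standard Gaussians $\zeta_j$,
$$\log K-I=\mathbb E\log\Big(1+\sum_{j=2}^Ke^{\beta(\zeta_j-\zeta_1-\beta)}\Big)\ge\beta\,\mathbb E\Big(\max_{j\ge2}\zeta_j-\beta-\zeta_1\Big)_+ .$$
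As $\max_{j\ge2}\zeta_j-\beta\to0$ in probability, the right side is at least $(1-o(1))\beta/\sqrt{2\pi}$. Hence $\mathbb EH-I\ge(1-o(1))\sqrt{\log K/\pi}\ge\sqrt I/2$ for large $K$. The bound already proved forces $I\to\infty$. ∎

## C The information of a wide network

By rotational symmetry, $D(x)=I$ for every $x$. We take $\Phi(x)=\bigoplus_j\sqrt{\omega_j}\,x^{\otimes j}$, so the channel observes all tensor powers of $x$ in independent noise.

### C.1 Polynomial correlation functions

The following is the replica formula of spiked tensor estimation (Lesieur et al., 2017; Jagannath et al., 2020). We include a proof for mixtures of degrees. The upper bound is the usual interpolation, and the lower bound follows El Alaoui & Krzakala (2018).

**Lemma C.1.** *Let $\Xi(r)=\sum_{j=1}^Na_jr^j$ with $a_j\ge0$. Let $I_d(\Xi)$ be the information about a uniform $x\in S^d$ contained in the tensors $\sqrt{2da_j}\,x^{\otimes j}$, $j\le N$, observed in standard Gaussian noise. Then*
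$$\lim_{d\to\infty}I_d(\Xi)/d=\min_{0\le r<1}\{\Xi(1)-\Xi(r)+J(r)\}.$$
*The same holds if the coefficients depend on $d$ and converge to the $a_j$.*

*Proof.* By (K1), $I_d/d$ is 1-Lipschitz in each $a_j$, so the last sentence follows from the first claim.

**Upper bound.** Let $d\cdot\iota(t,\lambda)$ be the information when $\Xi$ is replaced by $t\Xi$ and we also observe $\sqrt{\lambda d}\,x$ in independent noise. Let $\rho$ be the inner product of two independent posterior samples. By (K1),
$$\partial_t\iota=\Xi(1)-\mathbb E\,\Xi(\rho),\qquad\partial_\lambda\iota=\tfrac12(1-\mathbb E\rho).$$
Fix $r\in[0,1)$, and follow the path $\lambda(t)=\lambda_0+2\Xi'(r)(1-t)$ for $t\in[0,1]$. On $[0,1]$, the function $\Xi$ lies above its tangent at $r$. Writing $\rho_-=\max(-\rho,0)$, we get
$$\frac{\mathrm d}{\mathrm dt}\iota(t,\lambda(t))\le\Xi(1)-\Xi(r)-\Xi'(r)(1-r)+2\Xi'(1)\,\mathbb E\rho_- .$$

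Let $\mu$ and $\Sigma$ be the posterior mean and covariance of $x$. Given the observations, $\rho$ has mean $\|\mu\|^2\ge0$ and variance
$$\operatorname{tr}\Sigma^2+2\mu^\top\Sigma\mu\le3(\operatorname{tr}\Sigma^2)^{1/2}.$$
By (K1), $\int_0^\infty\mathbb E\operatorname{tr}\Sigma^2\,\mathrm d\lambda\le1/d$ for each $t$. The average of $\mathbb E\rho_-$ over $\lambda_0\in[0,\delta]$ is therefore at most $2(d\delta)^{-1/4}$.

The Gaussian maximum entropy bound gives $\iota(0,\lambda)\le\frac{d+1}{2d}\log(1+\lambda)$. Also $I_d/d\le\iota(1,\lambda_0)$. Integrate along the path, average over $\lambda_0$, and let $d\to\infty$ and then $\delta\to0$:
$$\limsup_{d\to\infty} I_d/d\le\Xi(1)-\Xi(r)+\tfrac12\log(1+2\Xi'(r))-\Xi'(r)(1-r).$$
By (3), the last two terms sum to at most $J(r)$.

**Lower bound.** Let $h$ be a centred Gaussian process on $S^d$ with covariance $2d\,\Xi(x'\cdot x'')$. Then
$$-I_d=\mathbb E\log\int\exp\big(h(x')-2d\,[\Xi(1)-\Xi(x\cdot x')]\big)\,\nu(dx').$$
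Divide the sphere into finitely many bands of angular width at most $\delta$ around the axis $x$. In each band, let $m$ be the value of $x\cdot x'$ nearest to zero, and move every point along its meridian to this latitude. The expected Lipschitz constant of $h$ is $O(d)$, by the standard $O(\sqrt d)$ bound on the injective norm of a Gaussian tensor of fixed order. The move thus changes the expectation by $O(\delta d)$.

By Gaussian concentration, the expected logarithm of the sum over bands equals the largest expected logarithm, up to $O_\delta(\sqrt d)$. A band has measure at most $(1-m^2)^{d/2}$. At its latitude, apply (K2) with
$$\xi(y)=2\,\Xi\big(m^2+(1-m^2)y\big),\qquad z=\frac{|m|}{1+|m|},$$
for which $\xi(z)=2\Xi(|m|)$. The contribution of the band, divided by $d$, is asymptotically at most
$$\tfrac12\log(1-m^2)-2[\Xi(1)-\Xi(m)]+\Xi(1)-\Xi(|m|)+\tfrac12\big[|m|-\log(1+|m|)\big].$$
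Since $\Xi(m)\le\Xi(|m|)$, this is at most $-[\Xi(1)-\Xi(|m|)+J(|m|)]$. Let $\delta\to0$. ∎

### C.2 Uniformity in the correlation function

Deep networks have unbounded degree, and $d$ may stay fixed, so Lemma C.1 is not enough. We separate the high degrees.

Split the terms of the series as $\mathcal C=\mathcal C_1+\mathcal C_2$. Correspondingly, $g=g^{(1)}+g^{(2)}$ with independent summands. Let $Z_1$ and $I_1$ refer to the channel restricted to the first group of degrees, and put $A_2=\mathcal C_2(1)\log K$. The Gaussian moment generating function and (K1) give
$$\mathbb EZ_1(\Omega)=\nu(\Omega),\qquad I\le I_1+A_2. \tag{7}$$

**Lemma C.2.** *Fix $x$, $s>0$ and $0<\epsilon<1$. Suppose that $\mathcal C_2(x\cdot x')\le\epsilon\,\mathcal C_2(1)$ for all $x'\in\Omega$. Then, with probability at least $1-2e^{-s}$,*
$$Z(\Omega)\le Z_1(\Omega)\exp\big(-(1-3\epsilon)A_2+2s/\epsilon\big).$$

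*Proof.* The integrand of $Z$ equals that of $Z_1$ multiplied by
$$e^{-\beta g^{(2)}(x)}\cdot\exp\Big(\beta g^{(2)}(x')-\beta^2\big[\mathcal C_2(1)-\mathcal C_2(x\cdot x')\big]\Big).$$
The second factor has mean at most $e^{-(1-2\epsilon)A_2}$. Apply Markov's inequality given $g^{(1)}$. With probability at least $1-e^{-s}$,
$$e^{\beta g^{(2)}(x)}Z(\Omega)\le Z_1(\Omega)\,e^{-(1-2\epsilon)A_2+s}.$$
The variable $\beta g^{(2)}(x)$ has variance $2A_2$. With probability at least $1-e^{-s}$, it satisfies $-\beta g^{(2)}(x)\le2\sqrt{A_2s}\le\epsilon A_2+s/\epsilon$. ∎

*Proof of Thm. 4.1.* By Thm. 3.1, it suffices to show that $|I-\mathcal E|\le\epsilon\mathcal E+C_\epsilon$. We have $I\le A$ by (K1), and $\frac12\log(1+2A)\le\mathcal E$ by (4). Thus $I$ is bounded whenever $\mathcal E$ is. It remains to prove that $I/\mathcal E\to1$ along any sequence $(\mathcal C,d,K)$ with $\mathcal E\to\infty$. Passing to a subsequence, we may assume that $\mathcal E/d$ converges in $[0,\infty]$.

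Fix $x$ and $0<\epsilon<1/12$, and put $s=\sqrt{\mathcal E}$. In each case we prove $I\le(1+o(1))\mathcal E$, together with
$$\mathbb P\big(R\le e^{-(1-12\epsilon)\mathcal E}\big)\to1. \tag{8}$$
Since $R\le1$ and $\epsilon$ is arbitrary, (8) and Lemma B.1 imply $I\ge(1-o(1))\mathcal E$.

**Case 1: $\mathcal E/d\to0$.** By (4), $A\sim\mathcal E$, which gives the upper bound. Apply Lemma C.2 with $\mathcal C_1=\omega_0$ and $\Omega=\{|x\cdot x'|\le\epsilon\}$. Here $Z_1(\Omega)\le1$. By (K3), with probability tending to one,
$$R\le(1-\epsilon^2)^{d/2}+e^{-(1-3\epsilon)A+2s/\epsilon}.$$
This proves (8).

**Case 2: $\mathcal E/d\to e_*\in(0,\infty)$.** Now $d\to\infty$, and $A/d$ is bounded by (4). Along a subsequence, $A/d\to a_*$ and $\omega_j\log K/d\to a_j$ for every $j\ge1$. Put
$$e_N=\min_{0\le r<1}\Big\{a_*-\sum_{j=1}^Na_jr^j+J(r)\Big\}.$$
The power series converge locally uniformly on $[0,1)$, and $J(r)\to\infty$ as $r\to1$. Hence $e_N\downarrow e_*$ as $N\to\infty$.

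Let $\mathcal C_1$ consist of the degrees at most $N$. By Lemma C.1, $(I_1+A_2)/d\to e_N$. With (7), this gives the upper bound.

Choose $m<1$ with $\sqrt{1-m^2}\le e^{-2e_*}$, and then $N$ with $m^N\le\epsilon$. Lemma C.2 applies to $\Omega=\{|x\cdot x'|\le m\}$. The restricted features have constant norm, so Lemma B.1 gives $\log Z_1=-I_1+o(d)$ in probability. With probability tending to one,
$$R\le e^{-2e_*d}+\exp\big(-(1-3\epsilon)(I_1+A_2)+o(d)\big).$$
Since $e_N\ge e_*$, this proves (8).

**Case 3: $\mathcal E/d\to\infty$.** Let $V(u)=(1-\mathcal C(1-u))\log K$. This function is concave and non-decreasing on $[0,1]$, with $V(0)=0$. By (1),
$$\mathcal E\le\min_{0<u\le1}\Big\{V(u)+\frac d2\log\frac1u\Big\}\le\mathcal E+\frac d2. \tag{9}$$

For the upper bound, take the partition in (K3) and reveal the cell that contains $x$. This supplies information at most $\frac d2\log(C/u)$. Given the cell, $\Phi$ has total variance at most $1-\mathcal C(1-u)$, so the channel adds at most $V(u)$. By (9), $I\le\mathcal E+Cd$.

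For (8), consider the shells
$$\Omega_u=\{x':u/2<1-|x\cdot x'|\le u\},\qquad u=2^{-i},\quad0\le i\le\lceil3\mathcal E/d\rceil .$$
By (K3), $\nu(\Omega_u)\le(2u)^{d/2}$, and the complement of their union has measure at most $e^{-\mathcal E}$. We bound $R(\Omega_u)$ in two ways.

First, for $x'\in\Omega_u$, the Gaussian tail bound gives
$$\mathbb P\big(T(x')\ge T(x)\big)\le e^{-\beta^2(1-\mathcal C(x\cdot x'))/4}\le e^{-V(u/2)/2}\le e^{-V(u)/4}.$$

Second, let $\mathcal C_2$ consist of the degrees $j\ge1/(\epsilon u)$. For these degrees, $|x\cdot x'|^j\le e^{-1/(2\epsilon)}\le\epsilon$ on $\Omega_u$, so Lemma C.2 applies.

Now apply Markov's inequality to $R(\Omega_u)$ and to $Z_1(\Omega_u)$, using (7). With probability at least $1-4e^{-s}$,
$$R(\Omega_u)\le(2u)^{d/2}\exp\Big(-(1-3\epsilon)\max\{A_2,V(u)/4\}+3s/\epsilon\Big). \tag{10}$$

For the remaining degrees $j<1/(\epsilon u)$,
$$1-(1-\epsilon^2u)^j\le\epsilon^2uj\le\epsilon\min(1,uj)\le2\epsilon\big(1-(1-u)^j\big).$$
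Summing with weights $\omega_j\log K$ gives
$$V(\epsilon^2u)\le A_2+2\epsilon V(u)\le(1+8\epsilon)\max\{A_2,V(u)/4\}.$$
By (9), we also have $V(\epsilon^2u)+\frac d2\log\frac1u\ge\mathcal E-d\log\frac1\epsilon$. Substituting both inequalities in (10),
$$R(\Omega_u)\le\exp\big(-(1-11\epsilon)\mathcal E+C_\epsilon(d+s)\big).$$
There are $O(\mathcal E)$ shells, and $d+s=o(\mathcal E)$. A union bound proves (8). ∎

## D Tanh and ReLU networks

In this section, constants may depend on $\phi$, $\sigma_w$ and $\sigma_b$.

### D.1 Finite width

**Lemma D.1.** *If two covariance kernels with unit diagonal differ by at most $\delta$ everywhere, then their functions $D$ differ by at most $3\delta\log K$.*

*Proof.* We have
$$D(x)=-\mathbb E\log\int e^{\beta g(x')-\beta^2(1-c(x,x'))}\nu(dx').$$
Changing the deterministic term in the exponent costs at most $\beta^2\delta$. To change the process, interpolate as $\sqrt t\,g+\sqrt{1-t}\,\tilde g$ with $\tilde g$ independent. Gaussian integration by parts bounds the derivative in $t$ by $\beta^2\delta/2$, because the diagonals agree. ∎

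*Proof of Prop. 4.2.* Fix two inputs. Let $Q_l$ be the $2\times2$ covariance of a pre-activation in layer $l$, given the earlier layers and divided by $q_*$. Let $\rho_l$ be the associated correlation.

Put $s=C\,dL\log n$, so that $s\le n$ under the width assumption. While the diagonal of $Q_l$ is at most $2$, the matrix $Q_{l+1}$ is an average of $n$ conditionally independent sub-exponential terms. By Bernstein's inequality, its entries are within $\tau=C\sqrt{s/n}$ of their conditional means, except with probability $6e^{-s}$.

The normalized variance map $\mathcal V$ is increasing and fixes $1$, and $\mathcal V(y)/y$ is non-increasing. Hence $|\mathcal V(y)-1|\le|y-1|$, and all diagonal entries stay within $L\tau\le1/2$ of $1$. Since $\phi$ is 1-Lipschitz with $\phi(0)=0$, it follows that $|\rho_{l+1}-f(\rho_l)|\le CL\tau$. The map $f$ is $\chi$-Lipschitz on $[-1,1]$, so
$$|\rho_L-\mathcal C(x\cdot x')|\le CL^2\max(1,\chi)^L\tau .$$

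Except with probability $Le^{-n}$, the standard bound on Gaussian operator norms makes $\Psi$ Lipschitz with constant $C^L$. Take a union bound over all pairs in a net of mesh $C^{-L}/n$, and extend to the sphere by this Lipschitz bound. Under the width assumption, with probability at least $1-2/n$,
$$\sup_{x,x'}|c(x,x')-\mathcal C(x\cdot x')|\le1/\log K .$$

On this event, Lemma D.1 shows that $D(x)$ is within $3$ of the infinite-width information. Thm. 3.1 and the bound on $|I-\mathcal E|$ from App. C then give (2). Given any hidden layers, $\mathbb E|S-\mathcal E|\le2\log K$, with ties broken by any fixed rule. The exceptional event thus contributes at most $4\log K/n\le1$. ∎

### D.2 Large depth

*Proof of Prop. 5.1.* Let $\psi(u)=1-f(1-u)$, which is increasing and concave on $[0,1]$. Put $u_l=\psi^{\circ l}(b)$, so that $1-c=u_{L-1}$. Define
$$p=\frac{\Lambda}{1-c}\ge1,\qquad t=\frac{2A}d .$$
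Then $B=\frac d2\log(1+pt)$. With $V$ as in App. C.2, we have $V(u)/A=\psi^{\circ(L-1)}(bu)/u_{L-1}$.

**Ordered phase.** For both activations, $\psi(u)=\chi u(1-O(\sqrt u))$, and $0<u_l\le\chi^l$. The product $\prod_lu_{l+1}/(\chi u_l)$ therefore converges to a positive limit, so $p$ is bounded in $L$. By (4), $\mathcal E\ge\frac d2\log(1+t)$. This is at least $B/p$ and at least $B-\frac d2\log p$, which proves (ii).

**Other phases.** Here $p\to\infty$. Fix $\eta\in(0,1/2)$ and put $u^\circ=p^{-1+\eta}$. We claim that
$$V(u^\circ)/A\to1. \tag{11}$$
This ratio is at most $1$ and does not depend on $K$ or $d$.

At the EOC, $u_l\sim1/(\kappa l)$ for Tanh and $u_l\sim9\pi^2/(2l^2)$ for ReLU (Hayou et al., 2019). For any $\delta>0$, we thus have $bu^\circ\ge u_{\lceil\delta L\rceil}$ when $L$ is large. The ratio in (11) is then at least
$$u_{L-1+\lceil\delta L\rceil}/u_{L-1}\ge(1+\delta)^{-2}-o(1).$$

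In the chaotic phase, $\psi$ has a unique positive fixed point $1-c_*$, which attracts $(0,1]$. Hence $p\asymp\chi^L$. Choose $\delta>0$ such that $\psi(u)\ge\chi^{1-\eta/2}u$ on $[0,\delta]$. The orbit of $bu^\circ$ exceeds $\delta$ within $\frac{1-\eta}{1-\eta/2}L+O(1)$ steps. The number of remaining steps diverges, so the orbit approaches $1-c_*$, as does $u_{L-1}$. This proves (11).

We now bound the objective $V(u)+dJ(1-u)$ of (1) from below. For $u\ge u^\circ$, it is at least $(1-o(1))A$ by (11). For $u=yu^\circ$ with $0<y\le1$, concavity gives $V(u)\ge Ay/2$ when $L$ is large. The objective is then at least
$$\frac d2\Big[\frac{ty}2+\log\frac1y+(1-\eta)\log p-1\Big]\ge\frac d2\Big[(1-\eta)\log p+\max(0,\log t)-2\Big].$$
Since $\log(1+pt)\le\log p+\max(0,\log t)+\log2$, this is at least $(1-2\eta)B$ for large $p$, uniformly in $t$. As $\eta$ is arbitrary, (4) completes the proof of (i). ∎
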